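# Weak Log-Concavity Is Finite Multimodality: Dimension-Free Log-Concave Decompositions for Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak log-concavity is a standard assumption in the $\mathcal W_2$ analysis of Score-based Generative Models (SGMs), and its motivating example is the Gaussian mixture. We prove a converse to this example. Every weakly log-concave distribution on $\mathbb R^d$ is, up to an arbitrarily small $\mathcal W_2$ error, a mixture of strongly log-concave distributions whose number does not depend on $d$. The same holds for every distribution with bounded density relative to a strongly log-concave one. An SGM conditioned on the mixture label satisfies a first-order convergence bound whose constants involve neither the non-convexity nor the smoothness of the data. Without a label, the corresponding constant must be exponential. The components come from the posteriors of a noisy polynomial observation. Our bound on their number is triply exponential in the parameters, and we show that a single exponential is necessary.

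## 1. Introduction

SGMs generate samples by simulating the time reversal of a noising process with a learned drift (Song et al., 2021). For strongly log-concave data the reversed dynamics are stable, and errors in the drift are not amplified. Multimodal data are harder to analyze, because nearby trajectories must separate to reach different modes.

**Weak log-concavity.** Building on Conforti (2024), Gentiloni-Silveri and Ocello (2025) extended the $\mathcal W_2$ theory to potentials with curvature $\alpha>0$ at large distances and a convexity defect $M$ at short distances. They showed that Gaussian mixtures with a common isotropic covariance belong to this class, and that the backward process switches between a contractive and a non-contractive regime. The second regime puts an exponential constant in their bound, and they ask whether it can be made polynomial.

The class is much larger than this example suggests. It contains every perturbation of a strongly convex potential by a function with bounded first and second derivatives. The directions of negative curvature may rotate from point to point and fill all of $\mathbb R^d$. We ask whether such a distribution can be multimodal in an essentially different way from a finite mixture. The answer is no.

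**Related literature.** Two lines of work are relevant.

The *first* concerns convergence bounds. Bruno and Sabanis (2025) allow non-smooth potentials, and Kremling et al. (2025) treat the probability flow ODE. Arsenyan et al. (2025), Stéphanovitch (2026), Koike (2026) and Zhang et al. (2026) reach first order in the step size, with a $\sqrt d$ dependence, under weak log-concavity or close variants. These bounds retain a constant that is exponential in the amount of non-convexity.

The *second* concerns decompositions of measures. Stochastic localization writes a law as the mixture of its posteriors under a linear Gaussian observation (Eldan, 2013; El Alaoui and Montanari, 2022). At high signal-to-noise ratio such posteriors become log-concave, which Saremi et al. (2024) and Wainwright (2025) use for sampling. The observation then carries of order $d$ nats. Approximation by Gaussian mixtures is known when the gradient has low complexity (Eldan, 2018) or the log-Sobolev deficit is small (Eldan et al., 2020).

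Closest in spirit is the theorem of Austin (2018). It decomposes a measure on a product space into concentrated measures, whose number is controlled by the total correlation. We require log-concavity of the components, a pointwise property that concentration does not imply. Our induction on the degree is related to the regularity lemmas for Gaussian polynomials of Kane (2017) and De and Servedio (2014).

**Contributions.** Our main result, Theorem 3.1, decomposes a weakly log-concave law into a dimension-free number of components with almost the full curvature $\alpha$. Theorem 3.2 does the same for any bounded density relative to a strongly log-concave law. To our knowledge this is new even for a Gaussian reference measure. Theorem 5.1 gives a version for early stopping that assumes no density or convexity of the data.

Theorem 3.3 shows that conditioning on the component removes $M$ from the convergence bound. Proposition 4.1 shows that the unconditioned bound has no polynomial version, and that exponentially many components can be necessary.

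The new tool is Proposition B.2. Any polynomial with bounded derivatives in $L^2$ can be completed to a bounded number of polynomials whose noisy observation has nearly strongly log-concave posteriors.

Section 2 describes the sampler and Section 3 states the results. Sections 4 and 5 discuss Gaussian mixtures and regime switching. Section 6 outlines the argument, and the Appendix contains the proofs.

## 2. Score Generative Models

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. The forward process is the Ornstein–Uhlenbeck (OU) process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$. If $p_t$ is its density at time $t$, its time reversal on $[0,T]$ solves

$$\mathrm d\overleftarrow X_s=b_{T-s}(\overleftarrow X_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s,\qquad b_t(x)=x+2\nabla\log p_t(x).$$

### 2.1 Conditional OU-based models

Given laws $\nu_1,\dots,\nu_N$, let $p^i_t$ be the forward density started from $\nu_i$, and let $s_\theta(t,x,i)$ estimate $\nabla\log p_t^i(x)$. Fix noise times $0=t_0<\dots<t_n=T$ and put $h_j=t_{j+1}-t_j$.

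The sampler draws a uniform label $I\in\{1,\dots,N\}$ and independent $X^\star_n,\xi_{n-1},\dots,\xi_0\sim\gamma$. It computes

$$X^\star_j=X^\star_{j+1}+h_j\big(X^\star_{j+1}+2s_\theta(t_{j+1},X^\star_{j+1},I)\big)+\sqrt{2h_j}\,\xi_j \tag{1}$$

and returns $X_0^\star$. For $N=1$ and a uniform grid, this is the Euler–Maruyama scheme of Gentiloni-Silveri and Ocello (2025).

## 3. Decomposition and convergence guarantees

A probability measure is **$a$-log-concave** if it has a density $e^{-V}$ with $V-\frac a2|\cdot|^2$ convex. We use the data assumption of Gentiloni-Silveri and Ocello (2025).

**H1.** The data law is $\pi_{\rm data}=e^{-U}\mathrm dx$ with $U\in C^1$. There are $\alpha,M>0$ and $L_U\ge 0$ such that, for all $x,y$ and $r=|x-y|$,

1. $\langle\nabla U(x)-\nabla U(y),x-y\rangle\le L_Ur^2$;
2. $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\alpha r^2-rf_M(r)$, where $f_M(r)=2\sqrt M\tanh(\sqrt M r/2)$.

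We refer to these conditions as H1(i) and H1(ii), and write $\mathrm m_2$ for the second moment of $\pi_{\rm data}$. Throughout, $C$ is a universal constant that may change from line to line, and

$$\mathsf T(x)=\exp\exp\exp(x^C),\qquad x\ge2 .$$

### 3.1 Main result

**Theorem 3.1.** *Assume H1(ii) and let $\delta\in(0,1/2]$. There are $(1-\delta)\alpha$-log-concave laws $\nu_1,\dots,\nu_N$ such that*

$$\mathcal W_2\Big(\pi_{\rm data},\frac1N\sum_{i=1}^N\nu_i\Big)\le\frac{\delta}{\sqrt\alpha},\qquad N\le\mathsf T\Big(\frac{1+M/\alpha}{\delta}\Big).$$

*If H1(i) also holds, the mixture can in addition be chosen within total variation distance $\delta$ of $\pi_{\rm data}$, with $M+L_U$ in place of $M$ in the bound on $N$.*

Both $N$ and the error are independent of $d$. In particular, the error is not normalized by $\sqrt d$. The first assertion follows from a result that needs no regularity.

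**Theorem 3.2.** *Let $\mu$ be $1$-log-concave, let $K\ge1$, and let $\rho\le e^K\mu$ be a probability measure. For every $\delta\in(0,1/2]$, there is a uniform mixture of at most $\mathsf T(K/\delta)$ laws, each $(1-\delta)$-log-concave, within $\mathcal W_2$-distance $\delta$ of $\rho$.*

For example, $\rho$ may be a Gaussian conditioned on an arbitrary event of probability $1/2$.

### 3.2 Convergence bound

We run (1) with the components of Theorem 3.1 and make the usual assumption on the estimator, averaged over the label.

**H2.** For $1\le j\le n$, $\ \mathbb E\big|\nabla\log p^I_{t_j}(X^\star_j)-s_\theta(t_j,X^\star_j,I)\big|^2\le\varepsilon^2$.

**Theorem 3.3.** *Assume H1(ii) and H2. Let $h\le1/2$, and suppose that $t_1\le h^2$ and $h_j\le h\min(1,t_j)$ for $j\ge1$. With $D=\sqrt d+\sqrt{\mathrm m_2}+\delta/\sqrt\alpha$,*

$$\mathcal W_2\big(\pi_{\rm data},\mathcal L(X_0^\star)\big)\le\frac\delta{\sqrt\alpha}+\frac{C}{\min(1,\alpha)}\Big(e^{-2T}D+\varepsilon+hD\Big).$$

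**Remark 3.4.**

- An admissible grid has $O((T+\log(1/h))/h)$ steps. The parameter $M$ affects only the number of labels, and $L_U$ plays no role.
- Suppose the Jacobian of the estimator is symmetric and obeys the bounds (F2) below, as the true conditional scores do. The same proof then allows the error in H2 to be measured under $p^I_{t_j}$, the law used in training.
- By Caffarelli (2000), each $\nu_i$ is a $\sqrt{2/\alpha}$-Lipschitz image of $\gamma$. A single map onto two separated modes needs an exponentially large Lipschitz constant (Salmona et al., 2022).
- Theorem 3.1 provides a random label $I$ and a small perturbation $X'$ of a data point, with $\mathcal L(X'\mid I)=\nu_I$. It is an existence result, and we do not give an efficient way to compute these labels.

## 4. Gaussian mixture example

Gaussian mixtures show that an exponential cost cannot be avoided altogether.

**Proposition 4.1.**

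*(a) If $|\Xi|\le\sqrt M$ almost surely and $G\sim\gamma$ is independent of $\Xi$, then $\mathcal L(\Xi+G)$ satisfies H1 with $\alpha=L_U=1$.*

*(b) For $M=144d$, there is such a law for which every mixture of $\frac12$-log-concave laws within $\mathcal W_2$-distance $\frac12$ has at least $e^{M/144}$ components.*

*(c) Suppose that the scheme (1) with $N=1$, $\nu_1=\pi_{\rm data}$ and constant step $h$ satisfies*

$$\limsup_{h\to0}\mathcal W_2\big(\pi_{\rm data},\mathcal L(X_0^\star)\big)\le C_M\big(e^{-T}\mathcal W_2(\pi_{\rm data},\gamma)+\varepsilon T\big)$$

*for all laws in (a), all $T$ and all estimators satisfying H2. Then $C_M\ge e^{M/16}/(13M)$ for large $M$.*

Thus the bound of Gentiloni-Silveri and Ocello cannot hold in its stated form with a polynomial constant. Theorem 3.3 moves the cost from the amplification of errors to the number of labels.

## 5. Regime Switching

Under H1, the forward marginals become log-concave after a time determined by $\alpha$ and $M$. Before that time, the backward drift may be expansive. Given the label, the picture changes.

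**Log-concavity.** Each $p_t^i$ is strongly log-concave for every $t\ge0$.

**Contractivity.** If $(1-\delta)\alpha>1/2$, then by (F2) the conditional backward drift is contractive at all times. This can always be arranged by rescaling the data, which leaves $M/\alpha$ unchanged.

**Early stopping.** Up to a finite label, any positive amount of noise creates log-concavity, even for singular data.

**Theorem 5.1.** *Let $\pi_{\rm data}$ be any law with $\mathcal W_2(\pi_{\rm data},\mu)\le R$ for some $1$-log-concave $\mu$. For all $t>0$ and $\delta\in(0,1/2]$, its forward marginal $p_t$ is within total variation distance $\delta$ of a uniform mixture of at most $\mathsf T\big((1+R+1/t)/\delta\big)$ laws, each $(1-\delta)$-log-concave.*

## 6. Sketch of the proof of the main result

Linear observations are too expensive. The potential $U(x)=|x|^2/2-3\cos|x|$ satisfies H1 with absolute constants. Its posterior given $AX+G$ is log-concave only if $A^\top A\succeq2\,\mathrm{Id}$, so all $d$ coordinates would have to be measured. We use nonlinear observations instead.

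**Reduction to a polynomial.** Weak log-concavity gives $\pi_{\rm data}=f\mu$, with $f$ bounded and $\mu$ strongly log-concave. After a short Langevin smoothing, $\sqrt f$ is close in $L^2(\mu)$ to a polynomial $q$. Its degree and the $L^2$ norms of its derivatives are bounded independently of $d$.

Draw $X\sim\mu$. Any observation that nearly determines $q(X)$ also nearly determines $f(X)$. The data law is then close to a reweighted mixture of the posteriors.

**Restoring convexity.** Observing $Z=\Phi(X)+G$ adds $\Psi_z=\frac12|z-\Phi|^2$ to the potential. With $\Delta\Phi=\Phi(x+v)-\Phi(x)$,

$$\Psi_z(x+v)-\Psi_z(x)-\nabla\Psi_z(x)v=\tfrac12|\Delta\Phi|^2-\big\langle z-\Phi(x),\,\Delta\Phi-\nabla\Phi(x)v\big\rangle. \tag{2}$$

The last term is the obstruction to convexity. For a polynomial, the Euler–Maclaurin formula expresses it through the increments of the derivatives of $\Phi$. We therefore also observe a random projection of these derivatives, whose own square term absorbs the obstruction. This creates a new obstruction, but one degree lower, so the procedure terminates.

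**From typical points to measures.** The resulting $\Psi_z$ touches its semiconvex envelope at typical points of the posterior. The envelope defines a strongly log-concave measure, which could still put most of its mass elsewhere. We exclude this by applying that measure's own Poincaré inequality to a cutoff of the contact set.

**Counting.** The observation has bounded dimension and variance, so a bounded random sample of posteriors suffices.

## 7. Conclusions

In every dimension, a weakly log-concave law is close to a mixture of boundedly many strongly log-concave laws. The non-contractive regime of the backward process can therefore be replaced by a finite choice made before sampling.

Two questions remain open. The number of components lies between a single and a triple exponential, and we do not expect the upper bound to be sharp. It would also be useful to learn the labels from samples.

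## References

- Arsenyan, Vardanyan and Dalalyan (2025). Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds.
- Austin (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*.
- Bakry, Gentil and Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*.
- Balasubramanian and Kasiviswanathan (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Bruno and Sabanis (2025). Wasserstein convergence of score-based generative models under semiconvexity and discontinuous gradients.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Conforti (2024). Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges. *Probab. Theory Related Fields*.
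- Conforti, Durmus and Gentiloni-Silveri (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*
- De and Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.
- El Alaoui and Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*.
- Eldan, Lehec and Shenfeld (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process. arXiv:1903.04522.
- *Gaussian-rate polynomial approximation for strongly log-concave measures*. arXiv:2612.44755.
- Gentiloni-Silveri and Ocello (2025). Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in $\mathcal W_2$-distance. *ICML*.
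- Kane (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*
- Koike (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- Kremling, Iafrate, Taheri and Lederer (2025). Non-asymptotic error bounds for probability flow ODEs under weak log-concavity.
- Ma, Chen, Jin, Flammarion and Jordan (2019). Sampling can be faster than optimization. *PNAS*.
- Otto and Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Salmona, De Bortoli, Delon and Desolneux (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.
- Saremi, Park and Bach (2024). Chain of log-concave Markov chains. *ICLR*.
- Saumard and Wellner (2014). Log-concavity and strong log-concavity: a review. *Stat. Surv.*
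- Song, Sohl-Dickstein, Kingma, Kumar, Ermon and Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Stéphanovitch (2026). Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065.
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
- Wainwright (2025). Fast score-based sampling via log-concave reductions. arXiv:2512.24152.
- Zhang, Pang and Wang (2026). Enhanced convergence guarantees of score-based generative models in $\mathcal W_2$-distance beyond log-concavity. arXiv:2610.40308.

# Appendix

Appendix A proves the lower bounds. Appendix B constructs the observation, and Appendix C proves the theorems. Appendix D contains the technical lemmata, which do not depend on the other sections.

Tensors and matrices carry the Hilbert–Schmidt norm $|\cdot|$. We write $\mathcal I(f\mu|\mu)=4\int|\nabla\sqrt f|^2\mathrm d\mu$ and use three standard facts.

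**(F1)** If $\nu$ is $a$-log-concave, then $\operatorname{Var}_\nu(g)\le a^{-1}\int|\nabla g|^2\mathrm d\nu$ and $\mathcal W_2^2(\rho,\nu)\le2a^{-1}\mathrm{KL}(\rho|\nu)$ (Bakry et al., 2014).

**(F2)** If $p_0$ is $a$-log-concave with $a\le1$, then for $t>0$

$$a_t\,\mathrm{Id}\preceq-\nabla^2\log p_t\preceq\lambda_t\,\mathrm{Id},\qquad a_t=\frac{a}{a+(1-a)e^{-2t}},\quad\lambda_t=\frac1{1-e^{-2t}}\le1+\frac1{2t}$$

(Saumard and Wellner, 2014). In particular, $p_t$ is $a$-log-concave.

**(F3)** Let $\mu$ have a smooth potential with bounded Hessian. Along its Langevin flow,

$$\int_0^t\mathcal I(\rho_s|\mu)\,\mathrm ds\le\mathrm{KL}(\rho_0|\mu),\qquad\mathcal W_2(\rho_0,\rho_t)\le\int_0^t\mathcal I(\rho_s|\mu)^{1/2}\,\mathrm ds$$

(Otto and Villani, 2000). Along two OU flows with finite second moments, $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_t|\mu_t)=-\mathcal I(\rho_t|\mu_t)$ for $t>0$ (Verdú, 2010).

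## A. Gaussian mixture example

*Proof of Proposition 4.1.*

**(a)** We have $\nabla U(x)=x-\mathbb E[\Xi\mid\Xi+G=x]$. For a unit vector $e$, let $m(s)=\mathbb E[\langle\Xi,e\rangle\mid\Xi+G=x+se]$. Its derivative is the conditional variance, so $0\le m'\le M-m^2$. The lower bound gives H1(i). Unless $m$ is constant, the upper bound says that $\operatorname{artanh}(m/\sqrt M)$ is $\sqrt M$-Lipschitz. Hence $m(r)-m(0)\le f_M(r)$, which is H1(ii).

**(b)** Let $\Xi$ be uniform on $[-12,12]^d$ and $X=\Xi+G$. The differential entropy of $X$ is at least $d\log24$. Couple $X$ optimally with the mixture. Let $I$ be the label and $m_I$ the mean of its component. By (F1),

$$\mathbb E|X-m_I|^2\le(\sqrt{2d}+1/2)^2\le4d.$$

The entropy of $X$ given $I$ is therefore at most $\frac d2\log(8\pi e)$. The mutual information of $X$ and $I$ is at most $\log N$, so $\log N\ge d\log(24/\sqrt{8\pi e})\ge d$.

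**(c)** Take $d=1$, $R=\sqrt M$, $T=M$ and $\tau=4e^{-M/8}$. Let $\pi_{\rm data}$ give weights $(\frac12,\frac12)$ to $\mathcal N(-R,1)$ and $\mathcal N(R,1)$, and let $\pi'$ give them weights $(\frac12-\tau,\frac12+\tau)$.

Use as estimator the score of $\pi'$, which is $-x+Re^{-t}\tanh(Re^{-t}x+\beta)$ with $\tanh\beta=2\tau$. The true score is the same expression with $\beta=0$. Thus H2 holds with $\varepsilon=R\beta\le3R\tau$ for large $M$.

As $h\to0$, the output converges in $\mathcal W_2$ to the terminal law $\hat\pi$ of the backward process of $\pi'$ started from $\gamma$. By data processing, $\mathrm{TV}(\hat\pi,\pi')\le Re^{-T}$. Gaussian tail bounds give

$$\hat\pi(x>R/2)-\pi_{\rm data}(x>-R/2)\ge\tau-2e^{-M/8}-Re^{-M}\ge e^{-M/8}.$$

Every coupling moves this much mass by at least $R$, so $\mathcal W_2(\pi_{\rm data},\hat\pi)\ge Re^{-M/16}$. On the other hand, $e^{-T}\mathcal W_2(\pi_{\rm data},\gamma)+\varepsilon T\le13RMe^{-M/8}$. ∎

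## B. Observations with log-concave posteriors

In this section $\mu$ is $1$-log-concave with a smooth potential, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Fix $k\ge1$.

For a polynomial map $\Phi$ of degree at most $k$ into a Euclidean space, put

$$\mathcal D\Phi=(\nabla\Phi,\nabla^2\Phi,\dots,\nabla^k\Phi).$$

This is again a polynomial map into a Euclidean space, and its degree is one lower. We also view $\mathcal D\Phi(x)$ as a linear map on $\bigoplus_{m=1}^k(\mathbb R^d)^{\otimes m}$. Given $x,v\in\mathbb R^d$, we write $\Delta F=F(x+v)-F(x)$ for any map $F$.

**Lemma B.1.** *Let $S\ge16k$ be an integer. Let $\Phi$ have degree at most $\ell$, where $1\le\ell\le k$, and suppose $\|\mathcal D\Phi\|\le S$. Put $S'=S^{112k}$. There are a polynomial map $\Phi':\mathbb R^d\to\mathbb R^{S'}$ and a locally Lipschitz function $\Theta\ge0$ with the following properties.*

1. *$\Phi'$ has degree at most $\ell-1$, and $\|\mathcal D\Phi'\|\le S'$.*
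2. *$\|\Theta\|\le1/S$, and $|\nabla\Theta|\le\Theta$ almost everywhere.*
3. *If $\Theta(x)\le1$ and $|\zeta|\le S^2$, then for every $v\in\mathbb R^d$,*

$$\langle\zeta,\Delta\Phi-\nabla\Phi(x)v\rangle\le\tfrac14|\Delta\Phi|^2+\tfrac14|\Delta\Phi'|^2+|v|^2/S. \tag{3}$$

*Proof.* **Step 1. Construction.** Put $b=S^{7k}$, so that $S'=b^{16}$. Let $A=\mathcal D\Phi$ and $J=\mathcal DA$. Each derivative of $\Phi$ occurs at most $k$ times in $J$, so $\|J\|^2\le kS^2$.

Let $\Gamma$ be a matrix acting on the target space of $A$, with $S'$ rows and independent $\mathcal N(0,1/S')$ entries. Define

$$\mathcal E(x)=J(x)^\top(\Gamma^\top\Gamma-\mathrm{Id})J(x).$$

For fixed vectors $u,u'$, we have $\mathbb E\langle u,(\Gamma^\top\Gamma-\mathrm{Id})u'\rangle^2\le2|u|^2|u'|^2/S'$. Summing over pairs of columns of $J(x)$ gives $\mathbb E|\mathcal E(x)|\le\sqrt2\,b^{-8}|J(x)|^2$. Also $\mathbb E\|\Gamma J\|^2=\|J\|^2$. By Markov's inequality and $S\ge16k$, we can fix $\Gamma$ with

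$$\int|\mathcal E|\,\mathrm d\mu\le S^3b^{-8},\qquad\|\Gamma J\|^2\le S^3.$$

Set

$$\Phi'=b^2\,\Gamma A,\qquad\Theta=\max\big\{S^{-3}|A|,\ b^3|\mathcal E|^{1/2}\big\}.$$

Property 1 holds because $\mathcal D\Phi'=b^2\Gamma J$. Moreover, $\|\Theta\|^2\le S^{-4}+S^3b^{-2}\le S^{-2}$.

For a unit vector $e$, the shift $\iota_e(u_1,\dots,u_k)=(0,e\otimes u_1,\dots,e\otimes u_{k-1})$ is a contraction. Derivatives of order $k+1$ vanish, so $\partial_eA=A\iota_e$ and $\partial_eJ=J\iota_e$. Hence $|\partial_eA|\le|A|$ and $|\partial_e\mathcal E|\le2|\mathcal E|$. Grönwall's lemma gives $\Theta(y)\le e^{|y-x|}\Theta(x)$, which completes property 2.

For property 3, note that $\Theta(x)\le1$ means $|A(x)|\le S^3$ and $|\mathcal E(x)|\le b^{-6}$.

**Step 2. Long increments.** If $|v|\ge S^7$, the left side of (3) is at most

$$\tfrac14|\Delta\Phi|^2+|\zeta|^2+|\zeta||A(x)||v|\le\tfrac14|\Delta\Phi|^2+S^4+S^5|v|\le\tfrac14|\Delta\Phi|^2+|v|^2/S .$$

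**Step 3. Short increments.** If $|v|\le S^7$, then $\sum_{m=1}^k|v|^{2m}\le b^2|v|^2$.

Write $s/(e^s-1)=\sum_{m\ge0}c_ms^m$. The $c_m$ are the Bernoulli numbers divided by $m!$, so $c_0=1$ and $|c_m|\le1$. On polynomials in one variable, $\partial=\sum_mc_m\partial^m(e^\partial-1)$. Applying this to $s\mapsto\Phi(x+sv)$ at $s=0$ gives the Euler–Maclaurin identity

$$\Delta\Phi-\nabla\Phi(x)v=-\sum_{m=1}^kc_m\,(\Delta\nabla^m\Phi)[v^{\otimes m}].$$

By Cauchy–Schwarz, the left side of (3) is at most

$$S^2b\,|v|\,|\Delta A|\le\frac{|v|^2}{2S}+\frac{S^5b^2}2|\Delta A|^2\le\frac{|v|^2}{2S}+\frac{b^3}4|\Delta A|^2 .$$

Taylor's formula reads $\Delta A=J(x)\mathbf v$, where $\mathbf v=(v^{\otimes m}/m!)_{m=1}^k$ satisfies $|\mathbf v|\le b|v|$. Therefore

$$|\Delta A|^2=|\Gamma\Delta A|^2-\langle\mathbf v,\mathcal E(x)\mathbf v\rangle\le b^{-4}\big(|\Delta\Phi'|^2+|v|^2\big).$$

Since $b\ge S$, the last two displays give (3). ∎

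**Proposition B.2.** *Let $S\ge16k$ be an integer and let $q$ be a real polynomial of degree at most $k$ with $\|\mathcal Dq\|\le S$. There is a polynomial map $\Phi:\mathbb R^d\to\mathbb R^n$, with first coordinate $q$ and*

$$n+\|\nabla\Phi\|^2\le\bar S:=S^{(112k)^k},$$

*for which the following holds. Let $Z=\Phi(X)+G$, with $X\sim\mu$ and $G$ an independent standard Gaussian vector, and let $\mu_z=\mathcal L(X\mid Z=z)$. There is a set $\mathcal Z$ with $\mathbb P(Z\notin\mathcal Z)\le5/S$ such that every $z\in\mathcal Z$ admits a $(1-4/S)$-log-concave law $\nu_z$ with*

$$\max\{\mathrm{TV}(\mu_z,\nu_z),\ \mathcal W_2(\mu_z,\nu_z)\}\le4/\sqrt S .$$

*Proof.* **Step 1. The observation.** Start from $\Phi_0=q$ and $S_0=S$. For $0\le j<k$, apply Lemma B.1 to $(\Phi_j,S_j)$ to obtain $\Phi_{j+1}$, $S_{j+1}$ and $\Theta_j$. The map $\Phi_j$ has degree at most $k-j$ and at most $S_j$ coordinates. In particular, $\Phi_k$ is constant.

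Let $\Phi=(\Phi_0,\dots,\Phi_{k-1})$. Then $n+\|\nabla\Phi\|^2\le2\sum_{j<k}S_j^2\le S_k=\bar S$. The posterior is $\mu_z\propto e^{-\Psi_z}\mu$, with $\Psi_z=\frac12|z-\Phi|^2$.

**Step 2. The contact set.** For $z=(z_0,\dots,z_{k-1})$, define

$$\Theta^z(x)=\max_{j<k}\max\big\{\Theta_j(x),\ S_j^{-2}|z_j-\Phi_j(x)|\big\}.$$

Suppose $\Theta^z(x)\le1$. Sum (3) over $j$ with $\zeta=z_j-\Phi_j(x)$. Each term $\frac14|\Delta\Phi_j|^2$ occurs at most twice, and $\Delta\Phi_k=0$. Identity (2) then gives

$$\Psi_z(x+v)\ge\Psi_z(x)+\nabla\Psi_z(x)v-\tfrac2S|v|^2\qquad\text{for all }v. \tag{4}$$

Define $\bar\Psi_z$ by requiring that $\bar\Psi_z+\frac2S|\cdot|^2$ be the convex envelope of $\Psi_z+\frac2S|\cdot|^2$. Then $0\le\bar\Psi_z\le\Psi_z$. By (4), the two functions agree on $\{\Theta^z\le1\}$.

The law $\nu_z\propto e^{-\bar\Psi_z}\mu$ is $(1-4/S)$-log-concave. With $c=\int e^{-\Psi_z}\mathrm d\mu\big/\int e^{-\bar\Psi_z}\mathrm d\mu\in(0,1]$, we have

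$$\nu_z\ge c\,\mu_z\ \text{ everywhere},\qquad\nu_z=c\,\mu_z\ \text{ on }\{\Theta^z\le1\}. \tag{5}$$

**Step 3. The envelope adds little mass.** Put $\theta_z^2=\int\big((\Theta^z)^2+|\nabla\Theta^z|^2\big)\mathrm d\mu_z$. We bound the maxima by sums of squares and use $\mathbb E|Z_j-\Phi_j(X)|^2\le S_j$ and $\|\nabla\Phi_j\|\le S_j$. This gives

$$\mathbb E\,\theta_Z^2\le\sum_{j<k}\big(2S_j^{-2}+S_j^{-3}+S_j^{-2}\big)\le5S^{-2}.$$

By Markov's inequality, $\mathcal Z=\{z:\theta_z^2\le1/S\}$ has probability at least $1-5/S$.

Fix $z\in\mathcal Z$ and let $\chi=(1-\Theta^z)_+$. Then $\int\chi^2\mathrm d\mu_z\ge(1-\theta_z)^2\ge9/16$. Both $\chi$ and its gradient vanish outside $\{\Theta^z\le1\}$. By (5), Jensen's inequality and the Poincaré inequality for $\nu_z$,

$$c(1-c)\int\chi^2\mathrm d\mu_z\le\operatorname{Var}_{\nu_z}(\chi)\le\frac43\,c\int|\nabla\chi|^2\mathrm d\mu_z\le\frac{4c}{3S}.$$

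Hence $1-c\le3/S$. Now (5) gives $\mathrm{TV}(\mu_z,\nu_z)\le3/S$ and $\mathrm{KL}(\mu_z|\nu_z)\le\log(1/c)\le4/S$. By (F1), $\mathcal W_2^2(\mu_z,\nu_z)\le16/S$. ∎

## C. Main Theorems

The three decomposition theorems reduce to the following statement.

**Theorem C.1.** *Let $\mu$ be $1$-log-concave with a smooth potential and let $K\ge2$. Let $f$ be a probability density relative to $\mu$ with $f\le e^K$ and $\|\nabla\sqrt f\|_{L^2(\mu)}\le K$. There is a uniform mixture of at most $\mathsf T(K)$ laws, each $(1-1/K)$-log-concave, within $1/K$ of $f\mu$ in both total variation and $\mathcal W_2$.*

*Proof.* Let $\tau=c_\star K^{-6}$, where $c_\star$ is a small universal constant. Put $k=\lceil4K^2/\tau^2\rceil$ and $S=k^{2k}$. Then $S$ exceeds each of $16k$, $4K$, $7e^K/\tau$ and $16/\tau^2$.

**Step 1. The observation determines the density.** Lemma D.2 gives a polynomial $q$ of degree at most $k$ with

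$$\|\sqrt f-q\|\le\tau,\qquad\|\mathcal D(q/\tau)\|\le\sqrt k\,k^kK/\tau\le S.$$

Apply Proposition B.2 to $q/\tau$. The first coordinate $Z_0$ of $Z$ satisfies $\mathbb E|\sqrt{f(X)}-\tau Z_0|^2\le4\tau^2$. By Cauchy–Schwarz, $\mathbb E|f(X)-\tau^2Z_0^2|\le2\tau(2+2\tau)\le6\tau$.

Let $w(z)=\int f\,\mathrm d\mu_z\le e^K$. Since $w(Z)=\mathbb E[f(X)\mid Z]$, it follows that

$$\mathbb E|f(X)-w(Z)|\le12\tau .$$

**Step 2. Discarding bad observations.** Let $p$ be the density of $Z$ and put $p_\star=(2\bar S)^{-\bar S-1}$. By (F1), $\mathbb E|Z-\mathbb EZ|^2\le\bar S$. Hence

$$\mathbb P\big(p(Z)<p_\star\big)\le\mathbb P\big(|Z-\mathbb EZ|>\bar S\big)+p_\star(2\bar S)^n\le2/S .$$

Let $\mathcal Z'=\mathcal Z\cap\{p\ge p_\star\}$. Then $\mathbb E[w(Z);Z\notin\mathcal Z']\le7e^K/S\le\tau$. The normalized weight $\tilde w=w\mathbf 1_{\mathcal Z'}/\mathbb E[w(Z);Z\in\mathcal Z']$ therefore satisfies $\tilde w\le2e^K$ and $\mathbb E|w(Z)-\tilde w(Z)|\le2\tau$.

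The mixture $\int\mu_z\,\tilde w(z)p(z)\,\mathrm dz$ has density $g(x)=\mathbb E[\tilde w(Z)\mid X=x]\le2e^K$ relative to $\mu$. By Step 1, $\mathrm{TV}(f\mu,g\mu)\le7\tau$. Lemma D.3 gives $\mathcal W_2^2(f\mu,g\mu)\le CK\sqrt\tau$.

**Step 3. Finitely many components.** We use Maurey's sampling argument. For $z\in\mathcal Z'$, Bayes' formula gives $g_z:=\mathrm d\mu_z/\mathrm d\mu\le1/p_\star$, so $\|g_z\|^2\le1/p_\star$. Draw $z_1,\dots,z_N$ independently with density $\tilde wp$, where $N=\lceil1/(p_\star\tau^2)\rceil$. Then

$$\mathbb E\Big\|\frac1N\sum_ig_{z_i}-g\Big\|^2\le\frac1{Np_\star}\le\tau^2 .$$

Fix a realization in $\mathcal Z'$ for which this norm is at most $\tau$. The law $\frac1N\sum_i\mu_{z_i}$ is then within $\tau$ of $g\mu$ in total variation. By Lemma D.3, it is within $\sqrt{6\tau}$ in $\mathcal W_2$. Replacing each $\mu_{z_i}$ by $\nu_{z_i}$ costs at most $4/\sqrt S\le\tau$ in either distance.

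The total error is at most $9\tau$ in total variation and $C\sqrt K\tau^{1/4}$ in $\mathcal W_2$. Both are at most $1/K$ when $c_\star$ is small. Finally, $\log N\le C\bar S^2$ and $\log\bar S=(112k)^k\cdot2k\log k$. Since $k\le CK^{14}$, we get $N\le\mathsf T(K)$. ∎

*Proof of Theorem 3.2.* Run the OU flow on both $\rho$ and $\mu$, for a time so short that $\rho$ moves by at most $\delta/3$ in $\mathcal W_2$. The inequality $\rho\le e^K\mu$ is preserved. By (F2), the new $\mu$ is $1$-log-concave and has a smooth potential with bounded Hessian.

Now run the Langevin flow of $\mu$ from $\rho$. Its marginals $f_s\mu$ satisfy $f_s\le e^K$. Put $t=\delta^2/(9K)$. Since $\mathrm{KL}(\rho|\mu)\le K$, (F3) gives a time $s\le t$ with

$$\mathcal I(f_s\mu|\mu)\le9K^2/\delta^2,\qquad\mathcal W_2(\rho,f_s\mu)\le\sqrt{tK}=\delta/3.$$

Apply Theorem C.1 to $f_s$ with parameter $3K/\delta$. ∎

*Proof of Theorem 3.1.* We first compare $U$ with a strongly convex potential. Ma et al. (2019) make a similar comparison for potentials that are convex outside a ball.

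Put $\eta=\delta/2$ and $K_0=2M/(\eta\alpha)$. Integrate H1(ii) along a segment and use $f_M\le2\sqrt M$. With $r=|y-x|$, this gives

$$U(y)-U(x)-\nabla U(x)(y-x)\ge\frac\alpha2r^2-2\sqrt Mr\ge\frac{(1-\eta)\alpha}2r^2-K_0 .$$

Hence the function

$$V(y)=\sup_x\Big\{U(x)+\nabla U(x)(y-x)+\frac{(1-\eta)\alpha}2|y-x|^2\Big\}$$

satisfies $U\le V\le U+K_0$. The law $\mu\propto e^{-V}$ is $(1-\eta)\alpha$-log-concave, and $\pi_{\rm data}\le e^{K_0}\mu$.

Dilate space by $\sqrt{(1-\eta)\alpha}$, apply Theorem 3.2 with $K=1+K_0$ and accuracy $\eta$, and undo the dilation. The components have curvature $(1-\eta)^2\alpha\ge(1-\delta)\alpha$. The error is at most $\eta/\sqrt{(1-\eta)\alpha}\le\delta/\sqrt\alpha$.

Suppose now that H1(i) also holds. Since $f_M(r)\le Mr$, the potential $U$ is both semiconvex and semiconcave. Choose a smooth symmetric mollifier $\phi$ with support so small that $|U*\phi-U|\le1$. Replace $V$ by $V*\phi$, which is smooth and has the same curvature bound.

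The function $H=U-V*\phi$ has oscillation at most $K_0+2$, and it satisfies

$$H(x+v)\le H(x)+\nabla H(x)v+\tfrac{L_U}2|v|^2.$$

Minimizing over $v$ gives $|\nabla H|^2\le2L_U(K_0+2)$. Thus the relative density $f\propto e^{-H}$ satisfies $f\le e^{K_0+2}$ and $\|\nabla\sqrt f\|^2\le L_U(K_0+2)/2$. After the same dilation, Theorem C.1 applies directly and controls both distances. ∎

*Proof of Theorem 5.1.* Let $\mu_s$ be the OU flow started from $\mu$, which stays $1$-log-concave. Joint convexity of relative entropy, applied to an optimal coupling of $\pi_{\rm data}$ and $\mu$, gives

$$\mathrm{KL}(p_{t/2}|\mu_{t/2})\le\frac{R^2}{2(e^t-1)}\le\frac{R^2}{2t}.$$

By (F3), some $s\in[t/2,t]$ has $\mathcal I(p_s|\mu_s)\le R^2/t^2$ and $\mathrm{KL}(p_s|\mu_s)\le R^2/(2t)$.

Let $f=\mathrm dp_s/\mathrm d\mu_s$ and $\kappa=(R^2/t+2)/\delta$. Since $f\log f\ge-1$, we have $p_s(f>e^\kappa)\le\delta/2$. Let $f'$ be the normalization of $\min(f,e^\kappa)$. Then

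$$\mathrm{TV}(p_s,f'\mu_s)\le\delta/2,\qquad f'\le2e^\kappa,\qquad\|\nabla\sqrt{f'}\|_{L^2(\mu_s)}\le R/t.$$

Apply Theorem C.1 with $K=\kappa+1+R/t\ge2/\delta$, and run the OU flow for the remaining time $t-s$. This does not increase total variation and, by (F2), preserves $(1-\delta)$-log-concavity. ∎

*Proof of Theorem 3.3.* Given the decomposition, we use the usual synchronous coupling and separate the martingale part of the local error, as in Koike (2026) and Zhang et al. (2026). Here $\|\cdot\|$ is the $L^2$ norm over all randomness, including $I$. Every $\nu_i$ is $a$-log-concave with $a=\min(1,\alpha/2)$.

Given $I$, let $b_t$ be the backward drift for $\nu_I$ and let $Y_t=\overleftarrow X_{T-t}$ be the exact process. Drive $Y$ and $X^\star$ by the same noise, and couple $Y_T$ and $X^\star_n$ optimally. Put $e_j=\|Y_{t_j}-X^\star_j\|$. We have $\|Y_t\|\le D$ for all $t$, and $e_n\le2e^{-T}D$.

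**Stability.** By (F2), the Jacobian of $x\mapsto x+h_jb_{t_{j+1}}(x)$ is symmetric, with eigenvalues between $-h_j$ and

$$\ell_j:=1+h_j(1-2a_{t_{j+1}})\ge h_j.$$

This map is therefore $\ell_j$-Lipschitz. Since $a_t$ is nondecreasing,

$$\ell_0\cdots\ell_{j-1}\le\exp\int_0^{t_j}(1-2a_t)\,\mathrm dt=\frac{e^{t_j}}{ae^{2t_j}+1-a}\le\frac{e^{-t_j}}a .$$

**Local errors.** Let $R_j=\int_{t_j}^{t_{j+1}}\big(b_t(Y_t)-b_{t_{j+1}}(Y_{t_{j+1}})\big)\mathrm dt$. Itô's formula and the Fokker–Planck equation give (Conforti et al., 2025)

$$\mathrm d\big[b_{T-s}(\overleftarrow X_s)\big]=\overleftarrow X_s\,\mathrm ds+\sqrt2\,\nabla b_{T-s}(\overleftarrow X_s)\,\mathrm dB_s,$$

and $|\nabla b_t|\le2\lambda_t\sqrt d$ by (F2). For $j\ge1$ we can thus write $R_j=R_j'+R_j''$, where $R''_j$ is centered given the past and

$$\|R'_j\|\le h_j^2D,\qquad\|R''_j\|^2\le8d\,h_j^3\lambda_{t_j}^2\le18d\,h^2h_j .$$

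For $j=0$, integration by parts gives $\|\nabla\log p^I_t(Y_t)\|^2\le d\lambda_t$. Hence $\|R_0\|\le C(t_1D+\sqrt{dt_1})\le ChD$. Put $R_0'=R_0$ and $R_0''=0$.

**Recursion.** By orthogonality and H2,

$$e_j\le\big(\ell_j^2e_{j+1}^2+\|R_j''\|^2\big)^{1/2}+\|R_j'\|+2h_j\varepsilon .$$

Iterating with Minkowski's inequality gives

$$a\,e_0\le e^{-T}e_n+\Big(\sum_je^{-2t_j}\|R_j''\|^2\Big)^{1/2}+\sum_je^{-t_j}\big(\|R_j'\|+2h_j\varepsilon\big).$$

Since $\sum_jh_je^{-t_j}\le2$, the right side is at most $C(e^{-2T}D+hD+\varepsilon)$. Finally, $Y_0$ has law $\frac1N\sum_i\nu_i$, so Theorem 3.1 and the triangle inequality conclude the proof. ∎

## D. Technical lemmata

Here $\mu=e^{-V}\mathrm dx$, with $V$ smooth and $\nabla^2V\succeq\mathrm{Id}$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$. We write $H^1$ for the corresponding Sobolev space of tensor fields. A gradient adds an index in the first position. Let $\mathcal H_j$ be the space of $j$-tensor fields $w\in H^1$ such that $w$ and $\nabla w$ are both fully symmetric.

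The rate $k^{-1/2}$ in Lemma D.2 is known. It was announced by Bizeul in joint work with Klartag; see also arXiv:2612.44755. We need bounds on all derivatives of the approximating polynomial as well, so we give a proof. Lemma D.1 is a form of the curvature estimate for compatible tensors of Balasubramanian and Kasiviswanathan (2026, Lemma 4.1), and we include a proof by penalization.

**Lemma D.1.** *Let $f\in L^2(\mu)$ be a symmetric $j$-tensor field with mean zero. There is $u\in\mathcal H_{j+1}$ such that*

$$\|u\|^2+\|\nabla u\|^2\le\|f\|^2,\qquad\langle f,w\rangle_\mu=\langle u,\nabla w\rangle_\mu\quad\text{for all }w\in\mathcal H_j .$$

*Proof.* **Step 1. An algebraic inequality.** Let $P$ symmetrize the last $j+1$ indices of a tensor, and let $\sigma$ swap the first two. We claim that if $Q$ is a $(j+2)$-tensor with $\sigma Q=Q$, then $E=Q-PQ$ satisfies $\langle E,\sigma E\rangle\ge0$.

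Subtracting from $Q$ its full symmetrization does not change $E$, so we may assume that this symmetrization vanishes. The same is then true of $Q'=PQ$. Average $\langle Q',\cdot\rangle$ over all permutations of $Q'$, and separate the permutations that fix the first index. This gives $\langle Q',\sigma Q'\rangle=-\kappa|Q'|^2$, with $\kappa=1/(j+1)$. Hence

$$|Q'|^2=\big\langle Q,\tfrac12(Q'+\sigma Q')\big\rangle\le|Q|\,|Q'|\sqrt{(1-\kappa)/2}.$$

It follows that $\langle E,\sigma E\rangle=|Q|^2-(2+\kappa)|Q'|^2\ge\frac{\kappa+\kappa^2}2|Q|^2\ge0$.

**Step 2. A penalized equation.** Fix $\lambda\ge1$. By the Lax–Milgram theorem and (F1), there is a symmetric $j$-tensor field $v\in H^1$ such that

$$z=P\nabla v+\lambda(\nabla v-P\nabla v)$$

satisfies $\langle z,\nabla w\rangle_\mu=\langle f,w\rangle_\mu$ for all symmetric $w\in H^1$. As $z$ is symmetric in its last $j$ indices, this says $\nabla^*z=f$, where $\nabla^*z=\sum_i(z_i\partial_iV-\partial_iz_i)$. Interior elliptic regularity gives $Q:=\nabla^2v\in L^2_{\rm loc}$.

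With $E=Q-PQ$, we have $\nabla z=Q+(\lambda-1)E$ and $|\nabla z|\le\lambda|Q|$. By Step 1,

$$\langle\nabla z,\sigma\nabla z\rangle=|Q|^2+2(\lambda-1)|E|^2+(\lambda-1)^2\langle E,\sigma E\rangle\ge|Q|^2 .$$

For compactly supported $y\in H^1$, integration by parts gives Bochner's identity

$$\|\nabla^*y\|^2=\langle\nabla y,\sigma\nabla y\rangle_\mu+\sum_{i,l}\langle\partial_{il}V\,y_i,y_l\rangle_\mu.$$

Apply it to $y=\chi z$, where $0\le\chi\le1$ is a cutoff equal to $1$ on the ball of radius $R$, with $|\nabla\chi|\le1/R$. We obtain

$$\big(\|f\|+\|z\|/R\big)^2\ge\|\chi z\|^2+\|\chi Q\|^2-2\lambda\|\chi Q\|\,\|z\|/R-\|z\|^2/R^2 .$$

Thus $\|\chi Q\|$ stays bounded as $R\to\infty$, and in the limit $\|z\|^2+\|\nabla^2v\|^2\le\|f\|^2$.

**Step 3. Removing the penalty.** The field $u_\lambda=\nabla v$ satisfies $\|u_\lambda\|^2+\|\nabla u_\lambda\|^2\le\|f\|^2$ and $\|u_\lambda-Pu_\lambda\|\le\|f\|/\lambda$. For $w\in\mathcal H_j$ the tensor $\nabla w$ is symmetric, so

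$$\langle u_\lambda,\nabla w\rangle_\mu=\langle z,\nabla w\rangle_\mu=\langle f,w\rangle_\mu.$$

Let $u$ be a weak limit point of $u_\lambda$ in $H^1$ as $\lambda\to\infty$. It is symmetric and satisfies $\sigma\nabla u=\nabla u$, so $u\in\mathcal H_{j+1}$. Both conclusions pass to the limit. ∎

**Lemma D.2.** *For every real function $F\in H^1$ and every integer $k\ge2$, there is a polynomial $q$ of degree at most $k$ with*

$$\|F-q\|\le\frac2{\sqrt k}\|\nabla F\|,\qquad\|\nabla^jq\|\le k^k\|\nabla F\|\quad(1\le j\le k).$$

*Proof.* Let $\mathcal Q$ be the set of mean-zero polynomials of degree at most $k$ with $\|\nabla^jq\|\le1$ for all $j\ge1$. It is compact, convex and contains $0$.

**Step 1. A dual estimate.** Let $g$ have mean zero and norm $1$, and suppose $\langle g,q\rangle_\mu\le k^{-k}$ for all $q\in\mathcal Q$. We show that

$$\langle g,F\rangle_\mu\le2k^{-1/2}\|\nabla F\|\qquad\text{for all }F\in H^1. \tag{6}$$

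Put $f_0=g$. Recursively, let $u_{j+1}$ be given by Lemma D.1 applied to $f_j$, let $m_{j+1}$ be its mean, and put $f_{j+1}=u_{j+1}-m_{j+1}$. For a polynomial $q$ of degree $j$, repeated use of that lemma gives

$$\langle g,q\rangle_\mu=\sum_{i=1}^j\Big\langle m_i,\int\nabla^iq\,\mathrm d\mu\Big\rangle.$$

If $j\le k$ and $m_j\ne0$, choose $q$ with $\nabla^jq=m_j/|m_j|$. Fix its lower-order coefficients successively so that $\int\nabla^iq\,\mathrm d\mu=0$ for all $i<j$. Then $q\in\mathcal Q$ by (F1), so $|m_j|\le k^{-k}$.

Let $n_j=\|f_j\|^2$. For $j\ge1$, Lemma D.1 gives $\|\nabla f_j\|^2\le n_{j-1}-n_j$ and $n_j=\langle u_{j+1},\nabla f_j\rangle_\mu$. Therefore

$$n_j^2\le(n_{j+1}+k^{-2k})(n_{j-1}-n_j),\qquad1\le j<k. \tag{7}$$

Suppose that $n_1\ge2/k$. We claim that, for $1\le j\le k$,

$$n_j\ge k^{-j},\qquad r_j:=n_{j-1}/n_j\le(k+1-j)/2 .$$

This holds for $j=1$. If it holds for some $j<k$, then (7) forces $r_j>1$ and

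$$n_{j+1}\ge\frac{n_j}{r_j-1}-k^{-2k}\ge\frac{n_j}{r_j-1/2}+\frac{2n_j}{k^2}-k^{-2k}\ge\frac{n_j}{r_j-1/2}.$$

This proves the claim for $j+1$. At $j=k$ we get $r_k\le1/2$, which contradicts $n_k\le n_{k-1}$.

Hence $\|u_1\|^2\le2/k+k^{-2k}\le4/k$. Since $\langle g,F\rangle_\mu=\langle u_1,\nabla F\rangle_\mu$, (6) follows.

**Step 2. Projection.** We may assume that $F$ has mean zero and $\|\nabla F\|=1$. Let $q$ be the $L^2(\mu)$ projection of $F$ onto $k^k\mathcal Q$, so that $\|q\|\le\|F\|\le1$. If $q=F$ we are done. Otherwise put $g=(F-q)/\|F-q\|$.

The projection inequality gives $\langle g,q'\rangle_\mu\le\langle g,q\rangle_\mu\le1$ for all $q'\in k^k\mathcal Q$. Thus Step 1 applies to $g$, and the choice $q'=0$ gives $\langle g,q\rangle_\mu\ge0$. Consequently

$$\|F-q\|=\langle g,F-q\rangle_\mu\le\langle g,F\rangle_\mu\le2/\sqrt k.\qquad∎$$

**Lemma D.3.** *Let $f,g$ be probability densities relative to $\mu$, with $\|f-g\|\le\Lambda$ and $m=\mathrm{TV}(f\mu,g\mu)>0$. Then*

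$$\mathcal W_2^2(f\mu,g\mu)\le16\,m\log(\Lambda/m)\le6\Lambda .$$

*Proof.* The measures $\rho_\pm=m^{-1}(f-g)_\pm\,\mu$ are probability measures. By Jensen's inequality, $\mathrm{KL}(\rho_\pm|\mu)\le2\log(\Lambda/m)$. By (F1) and the triangle inequality, $\mathcal W_2^2(\rho_+,\rho_-)\le16\log(\Lambda/m)$. Leaving the common part $\min(f,g)\mu$ in place and transporting the remaining mass $m$ gives the first inequality. The second follows from $m\log(\Lambda/m)\le\Lambda/e$. ∎
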